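# A short convergence proof for a proximal point method in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Resmerita studied an inexact proximal point method for a proper, convex, weakly\* lower semicontinuous function that attains its minimum on the dual of a separable Banach space. They proved that, with summable errors and bounded regularization parameters, it generates a bounded minimizing sequence whose weak\* cluster points are minimizers. We obtain this theorem by summing one inequality for the dual iterates. Neither this argument nor our proof that the iterates exist uses Bregman distances or the theory of maximal monotone operators. The same inequality bounds the iterates for a monotone operator with a zero. Two examples in $\ell_1$ show that the operator version of the statement on cluster points needs an additional hypothesis, and that its vanishing regularization parameters cannot be replaced by bounded ones.

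**Key words:** Proximal point method, nonreflexive Banach space, ε-duality mapping, Lyapunov functional.

**AMS Subject classification:** 90C48; 49J53.

## 1 Introduction

In this note we give a short proof of the convergence theorem of Iusem and Resmerita [5, Theorem 3.3] for convex minimization in duals of separable Banach spaces. We also examine their companion result on zeroes of monotone operators. All references to [5] are to the version dated September 22, 2009.

The proximal point method was developed in Hilbert spaces by Martinet [10] and Rockafellar [13], and later in Banach spaces with good geometry (see, e.g., [2]). Without reflexivity its subproblems may have no solution. The method of [5] overcomes this by replacing the duality mapping with its ε-enlargement.

The only earlier proof of the theorem known to us is the original one. There, convergence is derived from a study of two sequences of inexact Bregman distances, followed by two successive quadratic estimates that bound the iterates. Existence of the iterates rests on the maximal monotonicity of subdifferentials, their membership in the classes (D) and (NI), the surjectivity results of Gossez [4] and of Marques Alves and Svaiter [9], and the calculus of ε-subdifferentials.

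We keep the classical telescoping scheme, but apply it to the function
$$V(x,\xi)=\tfrac12\|x\|^2-\langle \xi,x\rangle+\tfrac12\|\xi\|^2,$$
evaluated at a minimizer and the current dual iterate. This one function defines the enlarged duality mapping, measures progress and controls the norms. As a result, the theorem follows from a single chain of inequalities, with no appeal to outside results. Existence of the iterates needs only Ekeland's principle and the sum rule for subdifferentials.

The ingredients have precedents. Up to a factor of 2, $V$ is Alber's Lyapunov functional [1], and measuring progress in the dual space goes back to the mirror descent method of Nemirovski and Yudin [11]. The error-free form of our inequality was used by Kohsaka and Takahashi [7] in reflexive, smooth, strictly convex spaces. Jin [6, Lemma 3.1] passes through conjugate functions to estimate inexact Bregman distances, and $V$ occurs in [5, (26)] as a lower bound for such a distance. Our existence argument is the convex case of one by Simons and Wang [14, Theorem 3.2]; see also Lassonde [8]. Our contribution is to carry out the whole analysis of the method with $V$ alone, and to give the two examples.

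Section 2 collects the facts we need. Section 3 proves the theorem on convex optimization, and Section 4 treats monotone operators.

## 2 Preliminaries

Let $X$ be a real Banach space with dual $X^*$. For a proper convex function $g:X\to\mathbb R\cup\{+\infty\}$ and $\varepsilon\ge0$, put
$$\partial_\varepsilon g(x)=\{\xi\in X^*: g(y)\ge g(x)+\langle\xi,y-x\rangle-\varepsilon\ \text{ for all } y\in X\},$$
and $\partial g=\partial_0 g$. These sets are empty when $g(x)=+\infty$. Let $h(x)=\frac12\|x\|^2$. The ε-duality mapping is $J_\varepsilon=\partial_\varepsilon h$. For $x\in X$ and $\xi\in X^*$, let
$$V(x,\xi)=\tfrac12\|x\|^2-\langle \xi,x\rangle+\tfrac12\|\xi\|^2. \tag{1}$$

**Proposition 2.1.** *For all $x\in X$, $\xi\in X^*$ and $\varepsilon\ge 0$:*

*i) $V(x,\xi)\ge\frac12(\|x\|-\|\xi\|)^2\ge0$.*

*ii) $\xi\in J_\varepsilon(x)$ if and only if $V(x,\xi)\le\varepsilon$.*

*Proof:* Item (i) is the inequality $\langle\xi,x\rangle\le\|\xi\|\|x\|$. For (ii), $\xi\in J_\varepsilon(x)$ means that $\sup_y[\langle\xi,y\rangle-h(y)]\le\langle\xi,x\rangle-h(x)+\varepsilon$, and the supremum equals $\sup_{t\ge0}[t\|\xi\|-t^2/2]=\frac12\|\xi\|^2$. □

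The next two textbook results serve only to show that the iterates exist.

**Proposition 2.2** (Ekeland's principle). *Let $F:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, let $F(w)<\infty$, and let $\delta>0$. Then some $x\in X$ with $F(x)\le F(w)$ minimizes $F+\delta\|\cdot-x\|$.*

*Proof:* See [3] or [12, Chapter 3]. □

**Proposition 2.3** (Sum rule). *If $g_1:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g_2:X\to\mathbb R$ is convex and continuous, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$.*

*Proof:* See [12, Chapter 3]. □

## 3 The method for convex optimization

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex. The method uses two sequences of positive numbers, $\{\varepsilon_k\}$ and $\{\lambda_k\}$, subject to:

H1) $\sum_{k=0}^\infty\varepsilon_k<\infty$.

H2) $\sup_k\lambda_k<\infty$.

Algorithm A of [5] can be written as follows.

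**Initialization.** Choose $x_0\in X$ and $\xi_0\in J_{\varepsilon_0}(x_0)$, for instance $x_0=0$ and $\xi_0=0$.

**Iterative step.** Given $(x_k,\xi_k)$, choose $(x_{k+1},\xi_{k+1})$ such that
$$\xi_{k+1}\in J_{\varepsilon_{k+1}}(x_{k+1}),\qquad \lambda_k(\xi_k-\xi_{k+1})\in\partial f(x_{k+1}). \tag{2}$$

The sign in (2) is the one used in the analysis in [5, (14) and (21)]; formula (12) there has a sign misprint. The description in [5] also asks that $x_{k+1}$ minimize, within $\lambda_k\varepsilon_{k+1}$, a function that differs by a constant from $f_k=f+\lambda_k(h-\xi_k)$. This is automatic. By (2), for every $y\in X$,
$$f(y)\ge f(x_{k+1})+\lambda_k\langle\xi_k-\xi_{k+1},y-x_{k+1}\rangle,$$
$$h(y)\ge h(x_{k+1})+\langle\xi_{k+1},y-x_{k+1}\rangle-\varepsilon_{k+1}.$$
Adding $\lambda_k$ times the second inequality to the first gives $f_k(y)\ge f_k(x_{k+1})-\lambda_k\varepsilon_{k+1}$. Hence the two descriptions generate the same sequences.

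We first check, following [14], that the step can always be performed.

**Proposition 3.1.** *If $f$ is proper, convex and lower semicontinuous on a Banach space $X$, then (2) has a solution for every $\xi_k\in X^*$.*

*Proof:* Put $F=f/\lambda_k+V(\cdot,\xi_k)$ and fix $w$ with $f(w)<\infty$. The function $f$ has a continuous affine minorant (a constant will do if $f$ has minimizers). So, by Proposition 2.1(i), $F$ is bounded below, and there is $R$ such that $F(x)\le F(w)$ implies $\|x\|\le R$. Choose $\delta>0$ with $2\delta R+\delta^2/2\le\varepsilon_{k+1}$.

By Proposition 2.2, some $x$ with $\|x\|\le R$ minimizes $F+\delta\|\cdot-x\|$. Proposition 2.3 then gives $j\in J_0(x)$ and $\zeta\in X^*$ such that
$$\|\zeta\|\le\delta,\qquad \lambda_k(\xi_k-j-\zeta)\in\partial f(x).$$
By Proposition 2.1, $V(x,j)=0$ and $\|j\|=\|x\|$. Therefore
$$V(x,j+\zeta)\le V(x,j)+\delta\|x\|+\delta\|j\|+\delta^2/2\le\varepsilon_{k+1},$$
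and $(x_{k+1},\xi_{k+1})=(x,j+\zeta)$ satisfies (2). □

Weak\* lower semicontinuity implies lower semicontinuity in norm, so the iterates exist in the setting of the next result. It is Theorem 3.3 of [5], without the requirement that the predual be separable.

**Theorem 3.2.** *Let $X$ be the dual of a Banach space, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and weakly\* lower semicontinuous, with a minimizer $z$. Under H1 and H2, every sequence $\{x_k\}$ generated by Algorithm A is bounded, satisfies $f(x_k)\to\min_X f$, and has only minimizers of $f$ as weak\* cluster points.*

*Proof:* For every $k$,
$$
\begin{aligned}
0\le\frac{f(x_{k+1})-f(z)}{\lambda_k}&\le\langle\xi_k-\xi_{k+1},\,x_{k+1}-z\rangle\\
&=V(z,\xi_k)-V(z,\xi_{k+1})+V(x_{k+1},\xi_{k+1})-V(x_{k+1},\xi_k)\\
&\le V(z,\xi_k)-V(z,\xi_{k+1})+\varepsilon_{k+1}.
\end{aligned}\tag{3}
$$
The first line is the subgradient inequality from (2). The second holds because all the squares in (1) cancel. The third uses $V(x_{k+1},\xi_{k+1})\le\varepsilon_{k+1}$ and $V\ge0$. Summing over $k<n$ gives
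$$V(z,\xi_n)+\sum_{k=0}^{n-1}\frac{f(x_{k+1})-f(z)}{\lambda_k}\le C:=V(z,\xi_0)+\sum_{k=0}^\infty\varepsilon_k, \tag{4}$$
and $C$ is finite by H1.

Both $V(z,\xi_n)$ and $V(x_n,\xi_n)\le\varepsilon_n$ are at most $C$. By Proposition 2.1(i), both $\|z\|$ and $\|x_n\|$ lie within $\sqrt{2C}$ of $\|\xi_n\|$. Thus $\|x_n\|\le\|z\|+2\sqrt{2C}$.

By (4) and H2, the nonnegative numbers $f(x_{k+1})-f(z)$ have sum at most $C\sup_k\lambda_k<\infty$, so $f(x_k)\to f(z)$.

Finally, for each $t>f(z)$, the weakly\* closed set $\{x:f(x)\le t\}$ contains a tail of $\{x_k\}$, and hence all its weak\* cluster points. These points are therefore minimizers. □

Since $\{x_k\}$ is bounded, weak\* cluster points exist by the Banach–Alaoglu theorem. If the predual is separable, bounded sets are weakly\* metrizable, so every cluster point is the limit of a subsequence.

For comparison, the inexact Bregman distance that is telescoped in [5] equals $V(z,\xi_k)+[\varepsilon_k-V(x_k,\xi_k)]$. The bracket is carried through the recursion there and then discarded in order to bound the iterates. Inequality (3) shows that it need not be introduced.

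## 4 The method for finding zeroes of monotone operators

Let $T:X\to\mathcal P(X^*)$ be monotone, that is, $\langle\eta-\omega,y-w\rangle\ge0$ whenever $\eta\in T(y)$ and $\omega\in T(w)$. Algorithm B of [5] has the same initialization as Algorithm A, and its step is
$$\xi_{k+1}\in J_{\varepsilon_{k+1}}(x_{k+1}),\qquad \lambda_k(\xi_k-\xi_{k+1})\in T(x_{k+1}). \tag{5}$$
By [9], this step is solvable when $T$ is maximal monotone and of class (NI), which means that
$$\inf_{y\in X,\ \eta\in T(y)}\langle y-x^{**},\eta-x^*\rangle\le0\quad\text{for all }(x^{**},x^*)\in X^{**}\times X^*.$$
We neither reprove nor use that result: what follows applies to any sequence generated by (5). Consider two further assumptions, the second for a dual space $X$.

H3) $\lambda_k\to0$.

H4) If $y_k\to y$ weakly\*, $\eta_k\in T(y_k)$ and $\|\eta_k\|\to0$, then $0\in T(y)$.

**Theorem 4.1.** *Let $T$ be a monotone operator on a Banach space $X$, with a zero $z$, and assume H1. Then every sequence $\{(x_k,\xi_k)\}$ generated by Algorithm B is bounded. If, moreover, $X$ is the dual of a separable Banach space and H3 and H4 hold, then every weak\* cluster point of $\{x_k\}$ is a zero of $T$.*

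*Proof:* Monotonicity gives $\langle\xi_k-\xi_{k+1},x_{k+1}-z\rangle\ge0$. The last two lines of (3) then yield $V(z,\xi_n)\le C$, with $C$ as in (4). As before, $\|\xi_n\|\le\|z\|+\sqrt{2C}$ and $\|x_n\|\le\|z\|+2\sqrt{2C}$.

Under H3, the elements $\lambda_k(\xi_k-\xi_{k+1})$ of $T(x_{k+1})$ therefore tend to $0$ in norm. Each weak\* cluster point is the limit of a subsequence, and H4 applies along that subsequence. □

Assumption H4 holds when $X=Y^*$ and $T$ is maximal monotone with range in $Y\subset X^*$. Indeed, a weakly\* convergent sequence $\{y_k\}$ is bounded, so for $\omega\in T(w)$ the inequality $\langle\eta_k-\omega,y_k-w\rangle\ge0$ gives $\langle-\omega,y-w\rangle\ge0$ in the limit. Maximality then implies $0\in T(y)$.

Theorem 4.3 of [5] states the conclusions of Theorem 4.1 for maximal monotone operators of class (NI), without assuming H4. Its proof takes H4 from [5, Proposition 2.2]. Our first example shows that this proposition and the resulting assertion on cluster points both fail in that generality.

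In both examples, $X=\ell_1=c_0^*$, with unit vectors $e_1,e_2,\dots$, and $T:\ell_1\to\ell_\infty$ is single-valued, continuous and monotone, with finite-dimensional range. Such an operator is maximal monotone: if $\langle T(y)-\xi,y-x\rangle\ge0$ for all $y$, then taking $y=x+tw$ and letting $t\downarrow0$ gives $\langle T(x)-\xi,w\rangle\ge0$ for all $w$, so $\xi=T(x)$. It is also of class (NI): given $(x^{**},x^*)$, some $y\in X$ agrees with $x^{**}$ on the finite-dimensional span of $x^*$ and the range of $T$, and then $\langle y-x^{**},T(y)-x^*\rangle=0$.

**Example 4.2** (H4 cannot be omitted). Let $u=(1,1,\dots)\in\ell_\infty$ and $T(x)=(\langle u,x\rangle-1)u$. This operator is monotone because $\langle T(x)-T(y),x-y\rangle=\langle u,x-y\rangle^2$. Put $x_k=e_{k+1}$ and $\xi_k=u$. Then
$$V(x_k,\xi_k)=0,\qquad \lambda_k(\xi_k-\xi_{k+1})=0=T(x_{k+1}).$$
Thus $T$ has zeroes, and Algorithm B can generate this sequence for any $\{\varepsilon_k\}$ and $\{\lambda_k\}$. However, $x_k\to0$ weakly\*, while $T(0)=-u\ne0$.

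**Example 4.3** (H3 cannot be replaced by H2). Take the familiar quarter-turn operator, scaled and placed in $\ell_1$:
$$T(a_1,a_2,a_3,\dots)=(2a_2,-2a_1,0,0,\dots).$$
It is linear and satisfies $\langle T(x),x\rangle=0$, so it is monotone and has $0$ as a zero. Its range lies in $c_0$, so H4 holds. Let $x_k$ run cyclically through $e_1,e_2,-e_1,-e_2$. Put $\lambda_k=1$ and $\xi_k=x_k+x_{k+1}$, regarded as an element of $\ell_\infty$. Since $\|x_k\|_1=\|\xi_k\|_\infty=\langle\xi_k,x_k\rangle=1$, we have $V(x_k,\xi_k)=0$. Moreover,
$$\xi_k-\xi_{k+1}=x_k-x_{k+2}=2x_k=T(x_{k+1}).$$
Hence Algorithm B can generate this sequence for any $\{\varepsilon_k\}$, but none of its four cluster points is a zero of $T$.

Iusem and Resmerita left open whether Algorithm B satisfies $\|\xi_k-\xi_{k+1}\|\to0$ under H1 and H2 [5, (38)]. In Example 4.3 this norm equals $2$ for every $k$, so the answer is negative.

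## References

[1] Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50. Dekker, New York (1996)

[2] Alber, Y.I., Burachik, R.S., Iusem, A.N.: A proximal point method for nonsmooth convex optimization problems in Banach spaces. Abstr. Appl. Anal. 2, 97-120 (1997)

[3] Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324-353 (1974)

[4] Gossez, J.P.: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. J. Math. Anal. Appl. 34, 371-395 (1971)

[5] Iusem, A.N., Resmerita, E.: A proximal point method in nonreflexive Banach spaces. Set-Valued Var. Anal. 18, 109-120 (2010)

[6] Jin, Q.: Landweber-Kaczmarz method in Banach spaces with inexact inner solvers. arXiv:1603.07490 (2016)

[7] Kohsaka, F., Takahashi, W.: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. Abstr. Appl. Anal. 2004, 239-249 (2004)

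[8] Lassonde, M.: Brøndsted-Rockafellar property of subdifferentials of prox-bounded functions. arXiv:1306.5466 (2013)

[9] Marques Alves, M., Svaiter, B.F.: On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces. arXiv:0805.4609 (2008)

[10] Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle 4, 154-158 (1970)

[11] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[12] Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)

[13] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877-898 (1976)

[14] Simons, S., Wang, X.: Weak subdifferentials, $r_L$-density and maximal monotonicity. arXiv:1412.4386 (2014)
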